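# The Exact Price of Sharing in Confidence Weighted Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence weighted multitask learning (CWMT) predicts with the sum of a global and a local Gaussian memory, and treats the two as independent. This paper determines how much harm the global memory can do. We prove a triangle inequality that constrains the errors of all tasks on every data stream. Conversely, once each task is duplicated, every periodic error pattern that satisfies the inequality strictly is sustained forever by a bounded stream with one common separator. Sharp constants follow. With the squared hinge update and the published parameters, CWMT makes finitely many mistakes when the relative margin exceeds $1/2$, and can err on every round at any smaller value. Its worst asymptotic ratio of mistakes to square loss is exactly $9$, against at most $1$ without sharing. Tasks that a linear function fits perfectly can be made to suffer up to a quarter of all mistakes, and no more. We also give the critical margin for every other choice of parameters.

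## Introduction

A standard model of related tasks writes each weight vector as a shared part plus a private offset (Evgeniou and Pontil 2004). Yang et al. (2019) turned this model into a second-order online algorithm, CWMT, and an active version, ACWMT. Each part has its own covariance matrix, and a mistake moves both parts.

The data reveal only the sum of the two parts, yet the algorithm stores no covariance between them. Without the global memory, its mistake-driven least squares update stops erring on any bounded stream that is separable with a margin. This suggests a question. *Can the global memory destroy that guarantee, even when all tasks have the same separator, and exactly how many errors can it move from one task to another?*

We answer both parts. Each memory is an exact ridge regression on artificial targets, and the two targets have a known sum. This gives a triangle inequality (Theorem 1). The main work is to show that, up to duplicating tasks, it is the only constraint on periodic error patterns (Theorem 2). We then read off the exact region of negative transfer (Theorem 3) and the critical margin (Theorem 4).

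### Related Work

The bounds of Yang et al. (2019) contain the largest distance $\mathcal D(\mu)$ between an iterate and the comparator, which is not controlled there. Bounds without such a term are known for the second-order Perceptron (Cesa-Bianchi, Conconi, and Gentile 2005), for AROW (Crammer, Kulesza, and Dredze 2009), and for multitask Perceptrons with a joint matrix (Cavallanti, Cesa-Bianchi, and Gentile 2010). Orabona, Crammer, and Cesa-Bianchi (2015) also cover diagonal matrices. Their classifiers apply the current matrix to a sum of past updates, whereas CWMT applies it only to the latest one. Orabona and Pál (2018) showed that this distinction matters for regret with time-varying regularizers.

For approximate Gaussian updates, Vural, Ilhan, and Kozat (2019) give sufficient conditions for the stability of decoupled Kalman filters. Ohn (2026) obtains fast rates on stochastic data when the approximation tracks the exact posterior. We know of no earlier lower bound or exact threshold for the local-global update.

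Several of our tools are classical. Lemma 1 contains the ridge identity of Zhdanov and Vovk (2009); see also Azoury and Warmuth (2001). Lemma 2 uses Müntz–Legendre polynomials (Borwein, Erdélyi, and Zhang 1994). Lemma 3 starts from the order-recursive least squares formulas (Ling, Manolakis, and Proakis 1986). Relative margins are due to Shivaswamy and Jebara (2010).

## Algorithm

We first restate the learner, then prove the inequality and its converse, and finally derive the sharp constants.

### Problem Setting

On round $t$, each of $K$ tasks receives a labeled instance in the unit ball of $\mathbb R^d$. Write $x_t^k$ for the instance multiplied by its label. The learner's margin is $m_t^k=(p_{t-1}+q_{t-1}^k)\cdot x_t^k$. It errs if the margin is negative, or if it is zero and a fixed tie rule gives the wrong label.

Initially $p_0=q_0^k=0$, $G_0=\lambda_0I$ and $S_0^k=\lambda I$. A local memory changes only when its task errs. With $x=x_t^k$, it then sets

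$$S_t^k=S_{t-1}^k+xx^\top,\qquad \eta_t^k=x^\top (S_t^k)^{-1}x,\qquad q_t^k=q_{t-1}^k+b(m_t^k,\eta_t^k)\,(S_t^k)^{-1}x. \tag{1}$$

The global memory sets

$$G_t=G_{t-1}+X_tX_t^\top,\qquad p_t=p_{t-1}+\alpha\,G_t^{-1}\sum_{k\text{ errs}}x_t^k. \tag{2}$$

The columns of $X_t$ may be all instances of the round or only the misclassified ones. Our results hold under both conventions.

CWMT has covariances $A=\lambda G^{-1}$ and $B^k=\lambda(S^k)^{-1}$, and a second parameter $\epsilon$. With $\beta=\lambda/\epsilon$, it is the case $\lambda_0=\lambda$, $\alpha=\beta/2$ and

$$b(m,\eta)=\frac{\beta(1-m)}{1+\beta\eta}\ \ \text{(squared hinge)},\qquad b(m,\eta)=\min\Big\{\frac\beta2,\frac{1-m}{\eta}\Big\}\ \ \text{(hinge)}. \tag{3}$$

We allow any $\alpha,\lambda,\lambda_0>0$, and any positive $b$ such that $|b(m,\eta)-b(m,0)|\le C_m\eta$ for each $m\le0$.

**Definition 1.** *A stream has relative margin $\gamma\in(0,1]$ if each task has a vector $\mu^k$ with $\gamma\le\mu^k\cdot x_t^k\le1$ for all $t$.*

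An ordinary margin $\gamma$ with unit separators implies relative margin $\gamma$.

### A Triangle Inequality for the Two Memories

A *memory* is a sequence $(S_t,w_t)$ with $S_0\succ0$ and

$$S_t=S_{t-1}+X_tX_t^\top,\qquad w_t=w_{t-1}+S_t^{-1}X_tr_t.$$

We call $r_t$ its *steps*, $X_t^\top w_{t-1}$ its *predictions*, and $H_t=X_t^\top w_{t-1}+r_t$ its *targets*. To train a memory on a sequence means to choose the steps so that this sequence is the target.

**Lemma 1.** *Every memory satisfies:*

*(a) $S_tw_t=S_0w_0+\sum_{l\le t}X_lH_l$;*

*(b) $\|w_t\|_{S_t}^2-\|w_{t-1}\|_{S_{t-1}}^2=\|H_t\|^2-r_t^\top(I-X_t^\top S_t^{-1}X_t)r_t$;*

*(c) $\sum_t\|S_t^{-1}X_t\|_F^2\le\operatorname{Tr}S_0^{-1}$.*

*If $w_0=0$, then $w_t$ minimizes $\sum_{l\le t}\|H_l-X_l^\top v\|^2+\|v\|_{S_0}^2$, and the minimum is $\sum_{l\le t}r_l^\top(I-X_l^\top S_l^{-1}X_l)r_l$.*

*Proof.* Parts (a) and (b) follow by expanding the update. For (c), sum the traces in

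$$S_{t-1}^{-1}-S_t^{-1}-S_t^{-1}X_tX_t^\top S_t^{-1}=(S_{t-1}^{-1}-S_t^{-1})S_{t-1}(S_{t-1}^{-1}-S_t^{-1})\succeq0.$$

If $w_0=0$, then (a) is the normal equation. The minimum is $\sum_l\|H_l\|^2-\|w_t\|_{S_t}^2$, which (b) evaluates. □

Index the mistakes up to round $T$ by $i$. Let $\mathcal M_k$ be those of task $k$, and put $M_k=|\mathcal M_k|$ and $M=\sum_kM_k$. Write $b_i=b(m_i,\eta_i)$ and $\sigma_i=\alpha+b_i+m_i$. Define

$$N_k(H)^2=\min_v\Big\{\sum_{i\in\mathcal M_k}(H_i-v\cdot x_i)^2+\lambda\|v\|^2\Big\}.$$

This is a nonnegative quadratic form in $H$, so $N_k$ obeys the triangle inequality.

**Theorem 1.** *On every stream and for every $T$,*

$$\sum_k\bigg(\Big(\sum_{i\in\mathcal M_k}(1-\eta_i)b_i^2\Big)^{1/2}-N_k(\sigma)\bigg)_+^2\le\alpha^2M+(K\lambda-\lambda_0)\|p_T\|^2. \tag{4}$$

*If $M\to\infty$, then $\eta_i\to0$ and $\|p_T\|^2=o(M)$.*

*Proof.* Let $H^L$ and $H^G$ be the local and global targets. On mistakes, $H^L+H^G=\sigma$. By Lemma 1, $N_k(H^L)^2=\sum_{i\in\mathcal M_k}(1-\eta_i)b_i^2$. Hence the left side of (4) is at most $\sum_kN_k(H^G)^2$.

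The global steps are $\alpha$ on mistakes and zero otherwise. Lemma 1 therefore gives

$$\sum_i(H_i^G-p_T\cdot x_i)^2+\lambda_0\|p_T\|^2\le\alpha^2M.$$

Taking $v=p_T$ in each $N_k(H^G)$ proves (4).

By Lemma 1(c), the $\eta_i$ are square summable. Also, $\|p_T\|$ is at most the sum of the first $M$ terms of a square summable sequence, which is $o(\sqrt M)$. □

**Discussion:** Task $k$ can accumulate more error than its own data explain, as measured by $N_k(\sigma)$. The excess comes out of a budget $\alpha^2M$ to which all tasks contribute. We now show that an adversary can spend nearly all of this budget and divide it among the tasks at will.

### Sustaining a Pattern of Errors

**Definition 2.** *A pattern consists of a period $P$, a set of slots $\mathcal I\subseteq[K]\times[P]$, and vectors $m\in(-\infty,0]^{\mathcal I}$ and $z\in(0,1]^{\mathcal I}$. The set $\mathcal I_k$ of slots of task $k$ has at least two elements. A stream realizes the pattern if:*

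- *after a finite preamble, the learner errs exactly on the slots of each period, with margins $m$;*
- *one vector $\mu$ has margins $z$ on the slots and margin $1$ on all other instances.*

For a pattern, put $a=\alpha\mathbf 1$, $b=b(m,0)$ and $\sigma=a+b+m$ in $\mathbb R^{\mathcal I}$. A superscript $k$ denotes restriction to $\mathcal I_k$, and $\Pi_k$ is the orthogonal projection onto $(z^k)^\perp$. Bound $N_k(\sigma)$ using a multiple of $\mu$, divide (4) by the number of periods, and pass to the limit. This shows that every realized pattern satisfies

$$\sum_k\big(\|b^k\|-\|\Pi_k\sigma^k\|\big)_+^2\le\|a\|^2. \tag{5}$$

For the converse, we identify periodic sequences with vectors and use the following notions.

**Definition 3.** *Consider a memory with one bounded input $h_t$ per step. For $\theta\in(0,1]$, the inputs are $\theta$-regular if $h_t^\top S_{t-1}^{-1}h_t=O(1/t)$ and $\|S_t^{-1}\|=O(t^{-\theta})$. Regular inputs leave the periodic residual $u$ on a periodic sequence $H$ if the memory trained on $H$ has $r_t-u_t\to0$.*

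Neither notion depends on the initial state. Indeed, take two such memories $(S,w)$ and $(S',w')$. The matrices $S_t$ and $S_t'$ are within constant factors of each other, and Lemma 1(a) gives

$$S_t(w_t-w_t')=S_0w_0-S_0'w_0'+(S_0'-S_0)w_t'.$$

Regularity and Lemma 1(b) give $\|w'_t\|=O(t^{(1-\theta)/2})$ and $\|S_{t-1}^{-1}h_t\|=O(t^{-(1+\theta)/2})$. So the two predictions differ by $O(t^{-\theta})$.

**Steering the Global Memory.** We use features that oscillate in $\log t$. They rotate the global residual between tasks, while no single task can use them to fit much of its target.

**Lemma 2.** *Suppose (5) is strict. There are $H^G\in\mathbb R^{\mathcal I}$ and feature vectors of a fixed dimension, one for each slot of each period, with the following properties. They have norm at most $1/2$, and their first coordinate is $\varepsilon z$ for some $\varepsilon>0$. Moreover:*

*(a) For every $S_0$ there is $w_0$ such that the memory receiving all slots, with steps $\alpha$, predicts $H^G-a+O(n^{-1}\log n)$ in period $n$.*

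*(b) The features of task $k$ are $1$-regular. On $(\sigma-H^G)^k$ they leave a residual $u^k$ with $\|u^k\|>\|b^k\|$.*

*Proof. Step 1: a projection formula.* For distinct nonzero reals $\omega_1,\dots,\omega_J$, let $\zeta=\prod_j\mathrm i\omega_j/(\mathrm i\omega_j-1)$. Define $\mathcal L(\tau)=1+\sum_jc_j\tau^{\mathrm i\omega_j}$ by partial fractions:

$$\frac\zeta w\prod_j\frac{w-1+\mathrm i\omega_j}{w+\mathrm i\omega_j}=\frac1w+\sum_j\frac{c_j}{w+\mathrm i\omega_j}=\int_0^1\mathcal L(\tau)\tau^{w-1}d\tau\qquad(\operatorname{Re}w>0).$$

Taking $w=1-\mathrm i\omega_j$ shows that $\mathcal L\perp\tau^{\mathrm i\omega_j}$ in $L^2(0,1)$. Taking $w\to\infty$ and $w=1$ gives

$$\mathcal L(1)=\zeta,\qquad \|\mathcal L\|^2_{L^2}=\int_0^1\mathcal L=|\zeta|^2. \tag{6}$$

Thus the constant $1$ is at distance $|\zeta|$ from the span of the $\tau^{\mathrm i\omega_j}$. If all $\omega_j>0$, the same formula puts it at distance $|\zeta|^2$ from the span of the $\tau^{\pm\mathrm i\omega_j}$.

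*Step 2: the features.* Choose $D_k>(\|b^k\|-\|\Pi_k\sigma^k\|)_+$ with $\sum_kD_k^2=\|a\|^2$. Choose unit vectors $n_k\perp z^k$ with $\Pi_k\sigma^k=\|\Pi_k\sigma^k\|n_k$, and set $\hat H=(-D_kn_k)_k$. Identify a plane in $\mathbb R^{\mathcal I}$ containing $\hat H$ and $a$ isometrically with $\mathbb C$. Then $a=e^{-\mathrm i\psi}\hat H$ for some $\psi\in(0,2\pi]$.

Split $\psi$ into distinct small angles $\psi_j>0$ and take $\omega_j=\cot\psi_j$. This gives $\zeta=e^{-\mathrm i\psi}\prod_j\cos\psi_j$. For a fine enough split, $|\zeta|$ is so close to $1$ that

$$|\zeta|^2(\|\Pi_k\sigma^k\|+D_k)>\|b^k\|\quad\text{for all }k. \tag{7}$$

Set $H^G=\hat H/|\zeta|$, so that $\zeta H^G=a$ and $H^G\perp z$.

Regard $z$, $\tau^{\mathrm i\omega_j}$ and $\mathrm i\tau^{\mathrm i\omega_j}$ as $\mathbb R^{\mathcal I}$-valued functions of $\tau$. Multiply them by a small $\varepsilon$ and use them as the rows of a matrix $\Phi(\tau)$. The features of period $n$ are the columns of $\Phi(n)$. Note that $\Phi(n\tau)=R_n\Phi(\tau)$ for an orthogonal matrix $R_n$.

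The rows remain linearly independent functions after restriction to any $\mathcal I_k$. This holds because the frequencies are distinct and positive, $z^k\ne0$, and the plane contains $a$, whose restriction is nonzero.

*Step 3: residuals.* Train a memory on a periodic $H$, using either all slots or only those of $\mathcal I_k$. Restrict $\Phi$ accordingly, and put $\Gamma=\int_0^1\Phi\Phi^\top\succ0$ and $g=\int_0^1\Phi H$. For real $\omega$,

$$\sum_{l\le n}(l/n)^{\mathrm i\omega}=n\int_0^1\tau^{\mathrm i\omega}d\tau+O(\log n).$$

Hence, throughout period $n$,

$$S=nR_n\Gamma R_n^\top+O(\log n),\qquad Sw=nR_ng+O(\log n).$$

This proves $1$-regularity. It also shows that the steps are $\varrho(1)+O(n^{-1}\log n)$, where $\varrho(\tau)=H-\Phi(\tau)^\top\Gamma^{-1}g$ is the residual of the $L^2$ projection of $H$ onto the rows of $\Phi$. Summing Lemma 1(b) and dividing by $n$ gives $\|\varrho(1)\|=\|\varrho\|_{L^2}$.

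*Step 4: part (a).* For all slots and $H=H^G$, we have $\varrho=\mathcal LH^G$. Indeed, this function differs from $H^G$ by a combination of rows, and it is orthogonal to the oscillating rows. By (6), its integral is $|\zeta|^2H^G\perp z$.

So the memory trained on $H^G$ from zero has steps $r_t=\alpha\mathbf 1+O(t^{-1}\log t)$. Start a second memory, with steps exactly $\alpha$, from

$$w_0=\sum_{t\ge1}S_t^{-1}X_t(r_t-\alpha\mathbf 1).$$

The two weight vectors differ by the tail of this series, which is $O(t^{-1}\log t)$. This proves (a).

*Step 5: part (b).* Take the slots $\mathcal I_k$ and $H=(\sigma-H^G)^k$. Any combination of rows is a multiple of $z^k$ plus a vector of functions in the span of the $\tau^{\pm\mathrm i\omega_j}$. Step 1, applied to each coordinate, gives $\|\varrho\|_{L^2}\ge|\zeta|^2\|\Pi_kH\|$. Since $\|\Pi_kH\|=\|\Pi_k\sigma^k\|+D_k/|\zeta|$, part (b) follows from (7). □

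**Steering the Local Memory.** Each local residual is now longer than the steps $b^k$ that we want. We convert it into exactly those steps by adding one feature at a time.

**Lemma 3.** *Let $(h_t)$ be $\theta$-regular and leave residual $u$ on $H$. Let $v$ have the same period, with $\|v\|<\|u\|$ and*

$$\theta'=\vartheta(u,v):=\frac{\|u-v\|^2}{\|u\|^2-\|v\|^2}<\theta.$$

*Fix $S_0\succ0$, $w_0$, $s_0>0$, a square summable sequence $(d_t)$, and functions $\hat r_t$ with $|\hat r_t(\eta)-v_t|\le C\eta$. For every large $\rho_0$ there are scalars $f_t$ such that:*

*(a) The memory started at $(\operatorname{diag}(S_0,s_0),(w_0,\rho_0))$, with inputs $(h_t,f_t)$ and steps $r_t=\hat r_t(\eta_t)$, predicts exactly $H_t-v_t+d_t$ for all $t$. Here $\eta_t$ is defined as in (1).*

*(b) These inputs are $\theta''$-regular for every $\theta''\in(0,\theta')$, and $\sup_t|f_t|\to0$ as $\rho_0\to\infty$.*

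*Proof. Step 1: block formulas.* Write the matrix of the enlarged memory as

$$\mathbf S_t=\begin{pmatrix}S_t&S_tc_t\\c_t^\top S_t&s_t+c_t^\top S_tc_t\end{pmatrix},\qquad 
\mathbf S_t^{-1}=\begin{pmatrix}S_t^{-1}&0\\0&0\end{pmatrix}+\frac1{s_t}\binom{-c_t}{1}\binom{-c_t}{1}^{\!\top}. \tag{8}$$

Let $(S_t,\bar w_t)$ be the memory that starts at $(S_0,w_0)$, receives only $h_t$, and has the same targets. By Lemma 1(a), the enlarged weight has the form $(\bar w_t-\rho_tc_t,\rho_t)$. Its squared $\mathbf S_t$-norm is $\|\bar w_t\|_{S_t}^2+E_t$, where $E_t=s_t\rho_t^2$.

Put $\chi_t=h_t^\top S_{t-1}^{-1}h_t$ and $\phi_t=f_t-h_t\cdot c_{t-1}$. The enlarged prediction is $h_t\cdot\bar w_{t-1}+\rho_{t-1}\phi_t$. As long as $E_{t-1}>0$, we obtain (a) by choosing

$$\phi_t=\delta_t/\rho_{t-1},\qquad\delta_t=H_t-v_t+d_t-h_t\cdot\bar w_{t-1}.$$

Then $c_t=c_{t-1}+\phi_tS_t^{-1}h_t$, with $c_0=0$. Formula (8), the matrix determinant lemma, and Lemma 1(b) for both memories give, respectively,

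$$\eta_t\le\chi_t+\frac{\delta_t^2}{E_{t-1}},\qquad
\frac{s_t}{s_{t-1}}=1+\frac{\delta_t^2}{(1+\chi_t)E_{t-1}},\qquad
E_t-E_{t-1}=\frac{(\delta_t+r_t)^2}{1+\chi_t}-(1-\eta_t)r_t^2. \tag{9}$$

*Step 2: the construction never stops.* Let $\Delta>0$ be the mean of $u_t^2-v_t^2$ over a period. Suppose the construction has run through time $t$, with $\eta_l\le\chi_l+l^{-2/3}$ for all $l\le t$. All error bounds in this step are independent of $\rho_0$.

The targets are $H_l+e_l$, where $|e_l|\le|d_l|+C(\chi_l+l^{-2/3})$. This bound is square summable. By Lemma 1(a) and Cauchy–Schwarz, the perturbation changes the prediction $h_l\cdot\bar w_{l-1}$ by at most $\sqrt{\chi_l}\,(\sum_{j<l}e_j^2)^{1/2}$. So for $l\le t+1$, the difference $\delta_l-(u_l-v_l)$ is bounded by a fixed sequence tending to zero.

Now (9) gives $E_l-E_{l-1}=u_l^2-v_l^2+o(1)$ for $l\le t$. Hence, once $E_0=s_0\rho_0^2$ exceeds a fixed constant,

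$$E_t=E_0+\Delta t+o(t)\ge(E_0+\Delta t)/2. \tag{10}$$

Step $t+1$ is therefore defined. If the constant is large enough, (9) and (10) also give $\eta_{t+1}\le\chi_{t+1}+(t+1)^{-2/3}$. This closes the induction.

*Step 3: the new feature is small.* By (9) and (10), $s_t=t^{\theta'+o(1)}$ for each $\rho_0$, and the upper bound is uniform over large $\rho_0$. Fix $\kappa>0$ with $\theta'+2\kappa<\theta$. Using $E_0+t\ge E_0^\kappa t^{1-\kappa}$,

$$\phi_t^2=\frac{\delta_t^2s_{t-1}}{E_{t-1}}=O\big(E_0^{-\kappa}\,t^{\theta'+2\kappa-1}\big).$$

Since $\|S_t^{-1}h_t\|=O(t^{-(1+\theta)/2})$, the increments of $c_t$ are summable, with total norm $O(E_0^{-\kappa/2})$. Thus $\sup_t|f_t|=O(E_0^{-\kappa/2})$.

Finally, (8) gives $\|\mathbf S_t^{-1}\|=O(t^{-\theta''})$. It also shows that the squared $\mathbf S_{t-1}^{-1}$-norm of $(h_t,f_t)$ is $\chi_t+\delta_t^2/E_{t-1}=O(1/t)$. □

**Lemma 4.** *Let $0<\|v\|<\|u\|$ in dimension at least two. For every large $n$ there are vectors $u=u_{(0)},\dots,u_{(n)}=v$ of decreasing norm such that the numbers $\vartheta(u_{(j-1)},u_{(j)})$ lie in $(0,1)$ and strictly decrease.*

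*Proof.* Identify a plane containing $u$ and $v$ with $\mathbb C$, and write $v=e^{-\xi}u$ with $\operatorname{Re}\xi>0$. A step of parameter length $\tau$ along this spiral has

$$\vartheta=\frac{|1-e^{-\xi\tau}|^2}{1-e^{-2\tau\operatorname{Re}\xi}}.$$

This function extends smoothly to $\tau=0$, where it vanishes and has positive derivative. Take small, strictly decreasing lengths that sum to one. □

It remains to hide the added features from the global memory and to create the required initial weights.

**Theorem 2.** *Suppose a pattern on $K$ tasks satisfies (5) strictly. Then the pattern on $2K$ tasks that contains two copies of each task is realized by a stream in the unit ball of some $\mathbb R^d$. All margins in the preamble are zero, and all are mistakes.*

*Proof.* We give every instance the label that the tie rule gets wrong.

*Step 1: the embedding.* Call the features of Lemma 2 *shared*. Choose $n$ so that Lemma 4 applies to every pair $(u^k,b^k)$. There will be $n$ further *private* features.

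Give each feature $j$ its own block of $2N$ coordinates, and embed it along $(\nu_j,-\nu_j)/\sqrt2$. The integer $N\ge2$ and the unit vectors $\nu_j\in\mathbb R^N$ are chosen last. This defines an isometry $Q$. In a slot with shared features $h$ and private features $f$, the first copy of the task receives $Q(h,f)$ and the second receives $Q(h,-f)$. Outside its slots, a task receives one extra coordinate vector $e_0$.

*Step 2: the preamble.* First give $e_0$ to all tasks. Then spend $N$ rounds on each block:

- In a shared block, all tasks receive its $l$-th coordinate vector in the $l$-th round.
- In a private block, first copies receive coordinate $l$ and second copies receive coordinate $N+l$.

Every round uses new coordinates, so all margins are zero. Afterwards all matrices are diagonal. The instance $e_0$ now has positive margin. It never causes another mistake or affects another coordinate.

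*Step 3: reduction.* In each later slot, the two copies add a matrix to $G$ that has no entries between shared and private blocks. The sum of their instances has no private part. So the private part of $p$ never changes after the preamble. It is constant on each block, and hence contributes nothing to any margin. On the shared blocks, $(G/2,p)$ is a memory that receives each slot once, with step $\alpha$.

By the Woodbury identity, a memory $(S,w)$ with inputs $Qx$ has the same predictions and the same $\eta$ as the memory $((Q^\top S^{-1}Q)^{-1},Q^\top w)$ with inputs $x$. Apply this at the end of the preamble, absorbing the sign of $f$ into $Q$ for second copies.

Each embedding vector has half of its squared norm on each half of its block. The reduced matrices are therefore diagonal and do not depend on $N$ or the $\nu_j$. The reduced weight on feature $j$ is $\kappa_G\,\mathbf 1\cdot\nu_j$ in the global memory (for shared $j$), and $\kappa_L\,\mathbf 1\cdot\nu_j$ in every local memory, where

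$$\kappa_G=\frac{2K\alpha}{\sqrt2(\lambda_0+2K)},\qquad \kappa_L=\frac{b(0,1/(\lambda+1))}{\sqrt2(\lambda+1)}.$$

The number $\mathbf 1\cdot\nu_j$ can be any value in $[-\sqrt N,\sqrt N]$.

*Step 4: the choices.* Lemma 2(a) specifies the initial global weights, and through them the initial local weights on the shared features. On the slots of task $k$, write the resulting global predictions as $H^G-a-d_t$. The sequence $(d_t)$ is square summable.

For each $k$, follow the chain of Lemma 4 from $u^k$ to $b^k$, with target $H=(\sigma-H^G)^k$. For each of the first $n-1$ links, apply Lemma 3 with zero perturbation and with $\hat r_t\equiv v_t$. The targets are then exactly $H$, so the enlarged inputs leave the next vector of the chain as their residual. They are regular enough for the next link, because the values of $\vartheta$ strictly decrease. Neither fact depends on the initial state, so we may give these $n-1$ features actual initial weight zero.

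For the last link, apply Lemma 3 with the actual initial state, the sequence $(d_t)$ above, and the steps $b(m,\eta)$ at the margins of the pattern. Use one large $\rho_0$ for all tasks. By Lemma 3(b), we can keep the vector of private features within norm $1/2$. Finally, choose $N$ and the $\nu_j$ to produce these finitely many initial weights.

By induction over rounds, the learner takes the assumed steps, and its margins on the slots are

$$(H^G-a-d_t)+(\sigma-H^G-b+d_t)=m.$$

*Step 5: the separator.* Let $\mu$ be the all-ones vector plus $(\sqrt2/\varepsilon)(0,-\nu_1)$ on the first shared block. Its margin is $1$ on $e_0$ and on the preamble, and $z$ on the slots. □

**Discussion:** Duplicating the tasks doubles both sides of (5). Thus (5) characterizes the realizable duplicated patterns, apart from the case of equality. Ties are not essential after the preamble, since for the rules (3) a strict inequality survives making $m$ slightly negative.

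### Negative Transfer

We will use the extremal vector of the Kantorovich inequality. For rational $\gamma\in(0,1]$, let $z^k$ equal $1$ on a fraction $\gamma/(1+\gamma)$ of the slots and $\gamma$ on the rest. Its mean is $2\gamma/(1+\gamma)$ and its mean square is $\gamma$, so

$$\|\Pi_k\mathbf 1\|=\frac{1-\gamma}{1+\gamma}\,\|\mathbf 1\|. \tag{11}$$

Let $L_k=N_k(\mathbf 1)^2$ and $L=\sum_kL_k$. Thus $L_k$ is the least regularized square loss of a linear predictor on the mistakes of task $k$.

**Theorem 3.** *Take the squared hinge rule with $\beta=1$. On every stream with $M\to\infty$,*

$$\sum_k\Big(\sqrt{M_k}-(1+\alpha)\sqrt{L_k}\Big)_+^2\le(\alpha^2+o(1))\,M. \tag{12}$$

*Conversely, let positive integers $\bar M_k$ and reals $\bar L_k\ge0$ satisfy*

$$\sum_k\Big(\sqrt{\bar M_k}-(1+\alpha)\sqrt{\bar L_k}\Big)_+^2<\alpha^2\sum_k\bar M_k.$$

*Then there are $\kappa>0$ and a stream on $2K$ tasks, with one common separator of positive margin, on which both copies of task $k$ have $M_k=\kappa\bar M_kT+O(1)$ and $L_k\le\kappa\bar L_kT+O(1)$.*

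*Proof.* Put $\ell_i=1-m_i\ge1$. Then $\sqrt{1-\eta_i}\,b_i\ge(1-2\eta_i)\ell_i$ and $|\sigma_i-(1+\alpha)|\le\eta_i\ell_i$. Fix $\delta\in(0,1/3)$. Since $\eta_i\to0$, the $k$-th bracket in (4) is at least

$$(1-3\delta)\Big(\sum_{i\in\mathcal M_k}\ell_i^2\Big)^{1/2}-(1+\alpha)\sqrt{L_k}-O_\delta(1).$$

Using $\ell_i\ge1$ and letting $\delta\to0$ gives (12).

For the converse, choose rational $\gamma_k\in(0,1]$ such that $(1-\gamma_k)/(1+\gamma_k)$ is at most, and close to, $\min\{1,(\bar L_k/\bar M_k)^{1/2}\}$. Give task $k$ a number of slots proportional to $\bar M_k$, with $m=0$ and $z^k$ as in (11). Then $b=\mathbf 1$, $\sigma=(1+\alpha)\mathbf 1$, and (5) is strict. Apply Theorem 2. By (11), a multiple of $\mu$ gives the bound on $L_k$. □

**Discussion:** For $\alpha<1$, Theorem 3 has two consequences, both with optimal constants.

1. By Minkowski's inequality, $M\le\big(\frac{1+\alpha}{1-\alpha}\big)^2(1+o(1))L$.
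2. Tasks with bounded $L_k$, such as tasks that a linear function fits exactly, suffer at most a fraction $\alpha^2+o(1)$ of all mistakes.

Yang et al. (2019) use $\epsilon=\lambda$, so that $\alpha=1/2$, and the constants are $9$ and $1/4$. The proof of (12) also applies without sharing ($\alpha=0$). It then gives $M\le(1+o(1))L$, and hence finitely many mistakes at every positive relative margin.

**Remark:** For the AROW step $b=1-m$ and $\lambda_0\ge K\lambda$, inequality (4) gives a bound for every horizon:

$$(1-\alpha)\sqrt M\le(1+\alpha)\sqrt L+\Big(\sum_k\log\det(S_T^k/\lambda)\Big)^{1/2}.$$

This uses $\sigma=(1+\alpha)\mathbf 1$ and $\sum_i\eta_i\le\sum_k\log\det(S_T^k/\lambda)$. The converse in Theorem 3 holds for this variant with the same proof.

### The Critical Margin

For $\alpha,\beta>0$, define

$$c=\begin{cases}\beta-\alpha,&\alpha\beta\le2\beta-1,\\[2pt] |\beta-1|\sqrt{1-\dfrac{\alpha^2}{2\beta-1}},&\alpha^2<2\beta-1<\alpha\beta,\\[4pt] 0,&\text{otherwise,}\end{cases}\qquad\quad \gamma^*=\frac{\alpha+\beta-c}{\alpha+\beta+c}.$$

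In the first case $\gamma^*=\alpha/\beta$, the ratio of the global step to the local step.

**Theorem 4.** *Take the squared hinge rule. If $\gamma>\gamma^*$, the learner makes finitely many mistakes on every stream of relative margin $\gamma$, for all $K$ and $d$. If $\gamma<\gamma^*$, there is a stream of relative margin $\gamma$, with two tasks and one common separator, on which both tasks err in every round.*

*Proof.* Put $c'=(\alpha+\beta)(1-\gamma)/(1+\gamma)$. This quantity strictly decreases in $\gamma$ and equals $c$ at $\gamma^*$. Let

$$F(Y)=(\beta Y-\alpha)^2-(\beta-1)^2(Y^2-1).$$

If $\beta>1/2$, then with $Y_*=\alpha\beta/(2\beta-1)$,

$$F(Y)=(2\beta-1)(Y-Y_*)^2+(\beta-1)^2\Big(1-\frac{\alpha^2}{2\beta-1}\Big). \tag{13}$$

*Above the threshold.* Here $c>c'\ge0$. So one of the first two cases holds, and $\beta>\max\{\alpha,1/2\}$. Set $\chi=\beta c$ in the first case and $\chi=(\beta-1)^2$ in the second. In both cases,

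$$\max\{c|\beta-1|,(\beta-1)^2\}\le\chi<\beta^2,\qquad(\beta Y-\alpha)^2\ge c^2+\chi(Y^2-1). \tag{14}$$

The slack in the last inequality is $\alpha\beta(Y-1)^2$ in the first case, and $(2\beta-1)(Y-Y_*)^2$ in the second.

Suppose $M\to\infty$, and let $Y\ge1$ be the root mean square of $1+|m_i|$ over the mistakes. Scale each separator so that its margins $z_i$ are within $c'$ of $\alpha+\beta$. Then

$$|\sigma_i-z_i|\le c'+|\beta-1||m_i|+O\big(\eta_i(1+|m_i|)\big).$$

By (14), the mean of $(c'+|\beta-1||m_i|)^2$ is at most $c'^2+\chi(Y^2-1)$. Theorem 1, Minkowski's inequality and (14) now give

$$\sqrt{c^2+\chi(Y^2-1)}\le\beta Y-\alpha\le\sqrt{c'^2+\chi(Y^2-1)}+o(Y).$$

Since $\chi<\beta^2$, the right inequality keeps $Y$ bounded. The two inequalities then contradict $c>c'$.

*Below the threshold.* Increase $\gamma$ slightly to make it rational, keeping $c'>c$. There is $Y\ge1$ with $F(Y)<c'^2$:

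- if $\alpha\beta\le2\beta-1$, take $Y=1$;
- if $0<2\beta-1<\alpha\beta$, take $Y=Y_*$ and use (13);
- if $\beta\le1/2$, take $Y$ large, since $F(Y)\to-\infty$.

Consider one task with a slot in each of $P$ rounds, and $z$ as in (11). Let $m$ equal $-\sqrt{P(Y^2-1)}$ in one slot and zero elsewhere. We have $\sigma=(\alpha+\beta)\mathbf 1-(\beta-1)m$. The inner product of $m$ with any vector of bounded entries is $o(P)$. So, as $P\to\infty$,

$$\frac{\|b\|-\|a\|}{\sqrt P}\to\beta Y-\alpha,\qquad\frac{\|\Pi_1\sigma\|^2}{P}\to c'^2+(\beta-1)^2(Y^2-1)>(\beta Y-\alpha)^2.$$

Thus (5) is strict for large $P$, and Theorem 2 supplies the stream. □

**Discussion:** Table 1 specializes the theorem to CWMT. The hinge rule fails even at relative margin $1$. For that rule $b=a$, so (5) is strict for one task with $z=\mathbf 1$ and any nonconstant $m$.

Table 1: Critical relative margin of CWMT with the squared hinge rule

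| $\lambda/\epsilon$ | $\gamma^*$ |
|---|---|
| in $[2-\sqrt2,\ 2+\sqrt2]$ | $1/2$ |
| elsewhere in $(4-2\sqrt3,\ 4+2\sqrt3)$ | strictly between $1/2$ and $1$ |
| all other values | $1$ |

On the failing streams, $\mu/\gamma$ has zero hinge loss, so each task has regret at least $T$. The $O(\sqrt{KT})$ rate discussed by Yang et al. (2019) treats $\mathcal D(\mu)$ as a constant and tunes $\epsilon$ in hindsight. No fixed $\lambda$ and $\epsilon$ achieve it on all streams. In our construction $\mathcal D(\mu)$ diverges, because the last weight in Lemma 3 has size $t^{(1-\theta')/2+o(1)}$.

### Active Learning

**Corollary 1.** *For every choice of its parameters, either loss, and every $\gamma<1/2$, there is a two-task stream with a common separator of relative margin $\gamma$ on which ACWMT queries every label and errs on every instance.*

*Proof.* We may take $\gamma$ rational. Use one task with a slot in every round, $m=0$, and $z$ as in (11). For the squared hinge rule, (5) is strict exactly when $\gamma<\alpha/\beta=1/2$. For the hinge rule it is strict for all $\gamma<1$.

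On the stream of Theorem 2, every margin is zero. The query score of ACWMT is the absolute margin minus a nonnegative variance term. When this score is nonpositive, ACWMT queries and updates with certainty. It therefore follows the same trajectory as CWMT. □

## Conclusion

Up to duplication of tasks and the case of equality, one triangle inequality determines which periodic errors the local-global learner can make forever. It yields the exact amount of negative transfer and the exact critical relative margin, and the worst cases occur even when all tasks share a separator.

These thresholds are worst cases over all finite dimensions. Our streams have a positive Euclidean margin, but it may be small, and we have not estimated their dimension. The thresholds in a fixed dimension, and for the Euclidean margin, remain open.
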